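\documentclass[aps,prl,twocolumn,amsmath,amssymb]{revtex4-1}

\begin{document}

\title{Synchrony of Strong Type II Pulse Coupled Oscillators on Sparse Random Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study identical pulse coupled oscillators with a common time delay and independent uniform initial phases, for strong Type II phase response curves whose excitation can force a prompt firing. The known convergence guarantee requires indegrees that are logarithmic in the system size. For strongly connected aperiodic directed graphs that locally resemble regular trees of large enough degree, we prove a bound on the failure probability whose exponent grows with the depth of the trees. As a result, a sufficiently large constant degree gives exact synchrony with high probability on random regular directed graphs. On directed Erd\H{o}s-R\'enyi graphs the threshold for synchrony is shown to coincide with the threshold for strong connectivity, closing a constant factor gap. Logarithmic indegree remains necessary on worst case graphs.
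\end{abstract}

\maketitle

Fireflies, pacemaker cells and neurons keep common time by exchanging brief signals, and pulse coupled oscillators (PCOs) are the standard description of how they do so \cite{MS,Canavier}. The same mechanism has been adopted for setting the clocks of wireless sensors \cite{Hong}. In such settings signals are delayed and each unit may hear only a small part of the network, which makes convergence from disordered initial conditions hard to prove. Guarantees on sparse graphs have been obtained by making the emission of pulses random \cite{Klinglmayr} or, in the absence of delay, by designing couplings for trees, quasi-acyclic graphs or randomly switching graphs \cite{Lyu,Javed}.

A deterministic and memoryless alternative is offered by Type II phase response curves (PRCs), which inhibit an oscillator early in its cycle and excite it late. Nishimura and Friedman showed that ``strong Type II'' (STII) curves synchronize in finite time, despite delays, once all phases lie in a critical range \cite{NF11}. They then bounded the probability $P_f(G)$ that the PRC $f$ synchronizes a graph $G$ from uniform random phases \cite{NF12}. For the ``strong firing'' (SF) curve on $n$ nodes with indegrees $d_i$, their result is
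\begin{equation}
P_{SF}(G)\ge\prod_i(1-s^{d_i+1})\ge 1-\sum_i s^{d_i+1},\label{old}
\end{equation}
with a constant $s\in(\frac12,1)$, and there is a similar bound for curves that need several pulses to fire. Indegrees of order $\ln n$ are therefore enough, and the threshold on Erd\H{o}s-R\'enyi graphs is within a constant factor of the connectivity threshold. A bound of the same form was later found for oscillators that adjust their frequencies \cite{N15}. To our knowledge these remain the best guarantees of their kind, and for bounded degrees the product in (\ref{old}) is exponentially small in $n$. By contrast, undelayed Kuramoto oscillators on undirected graphs are known to synchronize on random regular graphs of large constant degree \cite{Abdalla}, and in the random graph process as soon as it is connected \cite{Jain}.

In this paper we obtain both kinds of statement for delayed PCOs with random initial phases on directed graphs, for STII curves satisfying an excitation condition given below. If the predecessors of each node are fed by disjoint $d$-ary trees of depth $\ell$, with $d$ and $\ell$ above fixed constants, then the base $s$ in (\ref{old}) can be replaced by $d^{-c\ell}$ (Theorem 1). This removes the logarithm for random regular directed graphs. On directed Erd\H{o}s-R\'enyi graphs, strong connectivity alone suffices with high probability (Theorem 2). Undirected graphs, including random geometric graphs, are not covered by these improvements.

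The difficulty is that on a sparse graph some oscillators miss the first round of pulses. Each of them can delay its successors, and the delay then travels through the whole network, so the phase of the majority drifts. We make use of this spreading. At any time, either very few oscillators are late, or so many are late that nearly all soon will be. In both cases the majority becomes sharply concentrated, and its next volley captures far more of the remaining oscillators. The spreading of late phases is taken from \cite{NF11}, and capture by a volley is the mechanism of \cite{NF12}. What is new is the concentration step that allows capture to be repeated. Following an error probability along a tree in this way is in the spirit of density evolution for codes \cite{RU}.

The model is that of \cite{NF12}, with the same PRC on every edge. Each node $i$ of a directed graph has a phase $\phi_i$ that grows at unit rate. On reaching $1$ the node fires and returns to $0$, and its successors receive a pulse a time $\tau$ later. A pulse changes the phase $\phi$ of its recipient to $\max(0,\phi+f(\phi))$, with immediate firing if this is at least $1$. Simultaneous events are processed one at a time, spontaneous firings first. At time $0$ the phases are independent and uniform, and no pulses are in flight. The system synchronizes if all phases are equal from some finite time on. We fix $0<2\tau<B<1$ and $\kappa>0$, and assume that $f$ is measurable and STII:
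$$
f(\phi)\ \begin{cases}\le-\min(\phi,\tau+\kappa),&\phi<B,\\ \ge0,&\phi\ge B.\end{cases}
$$
The critical range is $\rho_0=\min(B-\tau,1-B+\tau)$, and the constant in (\ref{old}) is given by $1-s=\rho_0-\tau=\min(B-2\tau,1-B)$.

Call $f$ \emph{admissible} if there are an integer $k\ge1$ and a number $0\le\eta<1-s$ such that an oscillator with phase at least $B$ which receives $k$ pulses has fired by time $\eta$ after the $k$th. The SF curve, with $f(\phi)=-\phi$ below $B$ and $f(\phi)=1-\phi$ otherwise, has $k=1$ and $\eta=0$. A curve that passes the sawtooth test of \cite{NF12} on $[B,1-\eta]$ is admissible, with $k$ the number of teeth. So is every STII curve that is continuous and positive on $[B,1)$. For admissible $f$ put $T=1+\tau$ and $\sigma=\min(\tau,\kappa)$, and fix
$$
0<\epsilon<\min(\sigma,1-s-\eta),\qquad w=\tau+\eta+\epsilon<\rho_0 .
$$

We will often use two consequences of the STII condition. A phase that has reached $B$ cannot decrease until the node fires. Also, a time $t<B$ after having phase $0$, a node has phase at most $t$ and has not fired again. Define the \emph{lag} of $i$ at time $a$ as $x_i(a)=1-\phi_i(a^-)$, where $\phi_i(0^-)$ is the initial phase. Say that $i$ is \emph{$b$-ready} at $a$ if $x_i(a)\le b$. The first lemma is the argument of \cite{NF11}, in the form that we need.

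\emph{Lemma 1.} Let $b<\rho_0$. Suppose that every node of a finite graph, with loops allowed, has a predecessor and is $b$-ready at $a$. Then no pulse arrives during $[a,a+\tau)$. Each node fires exactly once in $[a,a+T)$, and does so by time $a+b$. For every edge $j\to i$,
$$
\min(x_j(a),\sigma)\le x_i(a+T)\le b .
$$

\emph{Proof.} Shift time so that $a=0$. All phases exceed $1-\rho_0>\tau$, so no pulse is in flight and none arrives before $\tau$. A pulse reaching $i$ before its first firing finds a phase of at least $1-b+\tau>B$. Hence $i$ first fires at a time $y_i$ with $\min(x_i(0),\tau)\le y_i\le x_i(0)$. No second firing occurs before $B$, and the pulses from the first firings have all arrived by $b+\tau<B$. Those that reach $i$ after it has fired are therefore inhibitory. Thus $t-\phi_i(t)$ is nondecreasing from the value $y_i$ at the firing to some value $r_i\le b+\tau$ at time $b+\tau$.

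Consider the pulse from $j$. If it precedes or causes the firing of $i$, or if it later resets $i$ to $0$, then $r_i\ge y_j+\tau$. Otherwise it lowers $\phi_i$ by at least $\tau+\kappa$, and $r_i\ge\tau+\kappa$. In all cases $r_i\ge\tau+\min(x_j(0),\sigma)\ge\tau$. The phases then drift freely until time $T$, and $x_i(T)=r_i-\tau$. \hfill$\square$

Lemma 1 contains the local convergence theorem of \cite{NF11}. In a strongly connected aperiodic graph there is a $\gamma$ such that every ordered pair of nodes is joined by a walk of length $\gamma$. If the largest lag is $b<\rho_0$ and $b'=\min(b,\sigma)$, then after $\gamma$ periods of length $T$ all lags lie in $[b',b]$. A time $b'$ later all nodes are $(b-b')$-ready. Finitely many repetitions reach $b=0$, which is exact synchrony.

The lemma can also be used locally, since influence takes time $\tau$ to cross an edge. Measure all distances upstream and let $R=\lceil T/\tau\rceil+2$. For an integer $r\ge1$, the trajectory of a node over the next $rT+\epsilon$ units of time is unchanged if we delete all nodes at distance greater than $Rr$, and replace the incoming edges of those at distance $Rr$ by loops. So, to apply Lemma 1 at a node for $r$ periods, its hypotheses need only hold within distance $Rr$. We refer to this as locality.

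Next consider capture. Say that a node is \emph{caught} at $t$ if its phase is $0$ at some moment of $[t,t+\epsilon+\eta]$. Let $m$ be such that any $m$ pulses arriving during $[t,t+\epsilon]$ catch their recipient at $t$. For SF we can take $m=1$. For the other admissible curves $m=k+\lceil2/\tau\rceil$ works, as is checked after the discussion of random graphs. Since $1-\epsilon>B$, a node that is $\epsilon$-ready at $a$ fires during $[a,a+\epsilon]$ whatever its input. Hence a node with $m$ predecessors that are $\epsilon$-ready at $a$ is caught at $a+\tau$.

\emph{Lemma 2.} If all nodes within distance $R$ of $i$, including $i$, are caught at $t$, then $i$ is $w$-ready at $t+1$.

\emph{Proof.} Since $w<B$, a caught node has phase at most $w$ at time $t+w$ and does not fire in $(t+w-\tau,t+w]$. None of its pulses is then still in flight. By locality we may ignore all other nodes. The phases drift freely until $t+1$, by which time each is at least $1-w$. \hfill$\square$

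A strongly connected aperiodic system therefore synchronizes if there is a single time at which all nodes are caught. The bound (\ref{old}) comes from looking only at the first volley. To find a better time, consider the dynamics on a random tree whose edges point toward the root, in which the indegrees are independent copies of a variable $D$. Let $d$ be an integer with $\mathbb{E}D+1\le d^2$, and put $\beta=P(D<d)$. The main example is the $d$-ary tree, where $\beta=0$. Let $F(a,b)$ be the probability that the root is not $b$-ready at $a$, so that $F(0,\epsilon)=1-\epsilon$. Set
$$
N=\lceil w/\epsilon\rceil,\qquad A=(4R+1)N+2 .
$$
We assume $d\ge d_0$, where $d_0\ge2A+2R+2m$ is so large that every $y\ge d_0$ satisfies
\begin{equation}
e^{-y/2}\le y^{-A},\qquad y^{2R+m}(1-\epsilon)^{y-m}\le y^{-A}.\label{dzero}
\end{equation}

The trajectory of a node depends only on its own subtree, and the subtrees at a given depth are independent copies of the whole. On average there are at most $d^{2r}$ nodes within distance $r$ of the root. So if a property of the subtree fails at the root with probability $u$, it fails somewhere within distance $r$ with probability at most $d^{2r}u$. Now the root is caught at $a+\tau$ unless $D<d$ or at least $d-m+1$ of its first $d$ predecessors are not $\epsilon$-ready at $a$. Lemma 2 therefore gives
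\begin{equation}
F(a+T,w)\le d^{2R}\left[\beta+d^mF(a,\epsilon)^{d-m}\right].\label{capture}
\end{equation}
Capture raises the error probability to a high power, but it widens the window from $\epsilon$ to $w$. The key step is that the width can be recovered while losing only a factor $A$ in the exponent, and $A$ does not depend on $d$.

\emph{Lemma 3.} Let $K\ge1$ be an integer. If $F(a,w)\le d^{-AK}$ and $\beta\le d^{-AK}$, then $F(a',\epsilon)\le d^{-K}$ for some deterministic time $a'\in[a,a+4NK]$.

\emph{Proof.} For a time $t$ and a width $\epsilon<b\le w$, let $g=F(t,\epsilon)-F(t,b)$ be the probability that the lag of the root at $t$ lies in $(\epsilon,b]$. We claim that for every integer $r\ge1$,
\begin{equation}
F(t+rT+\epsilon,b-\epsilon)\le d^{2Rr}[F(t,b)+\beta]+e^{-gd^r}.\label{narrow}
\end{equation}
The first term bounds the probability that some node within distance $Rr$ is not $b$-ready at $t$ or has indegree below $d$. By independence, the second bounds the probability that there are at least $d^r$ nodes at depth $r$ and none has its lag in $(\epsilon,b]$ at $t$. Outside these two events, Lemma 1 applies locally for $r$ periods, and some node at depth $r$ has lag above $\epsilon$. Since $\epsilon<\sigma$, a lag above $\epsilon$ moves one edge toward the root in each period. The lag of the root at $t+rT$ thus lies in $(\epsilon,b]$. No pulse reaches it in the next $\epsilon$ units of time, after which it is $(b-\epsilon)$-ready. This proves (\ref{narrow}).

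Take $r=2K$, and for $0\le h<N$ put
\begin{gather*}
a_h=a+h(2KT+\epsilon),\qquad b_h=w-h\epsilon,\\
u_h=d^{((4R+1)h-A)K}.
\end{gather*}
Then $a_h\le a+4NK$ and $d^{-AK}\le u_h\le d^{-K}/2$. Suppose that $F(a_h,b_h)\le u_h$, as is true for $h=0$. If $b_h\le\epsilon$, or if $g\le d^{-K}/2$ for $(t,b)=(a_h,b_h)$, then $F(a_h,\epsilon)\le d^{-K}$ and we are done. Otherwise (\ref{dzero}) gives $e^{-gd^r}\le e^{-d^K/2}\le u_h$, and (\ref{narrow}) gives
$$
F(a_{h+1},b_{h+1})\le3d^{4RK}u_h\le u_{h+1}.
$$
The procedure stops by $h=N-1$, because $b_{N-1}\le\epsilon$. \hfill$\square$

When $\beta=0$ the two steps can be alternated indefinitely. We claim that for each $K=1,2,4,\dots$ there is a time $a\le10NK$ with $F(a,\epsilon)\le d^{-K}$. For $K=1$, equations (\ref{dzero}) and (\ref{capture}) give $F(T,w)\le d^{-A}$, and Lemma 3 applies. If the claim holds for $K$ at time $a$, then
$$
F(a+T,w)\le d^{2R+m-K(d-m)}\le d^{-2AK}.
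$$
Lemma 3 now gives the claim for $2K$, at a time no later than $10NK+T+8NK\le20NK$. Put $c=\tau/(20N)$ and $\ell_0=10N/\tau$. Choosing the largest such $K$ with $10NK\le\ell\tau$, we find for every $\ell\ge\ell_0$ that
\begin{equation}
F(a,\epsilon)\le d^{-c\ell}\quad\text{for some }a\le\ell\tau.\label{tree}
\end{equation}

This estimate transfers to finite graphs. A \emph{$(d,\ell)$-tree} in $G$ is a complete $d$-ary tree of depth $\ell$, directed toward its root, in which every node other than a leaf has exactly its $d$ children as its predecessors in $G$. Edges into the leaves and edges out of the tree are unrestricted.

\emph{Theorem 1.} Let $f$ be admissible, $d\ge d_0$ and $\ell\ge\ell_0$. Let $G$ be strongly connected and aperiodic, and suppose that each node $i$ has $q_i\ge m$ predecessors that are the roots of pairwise disjoint $(d,\ell)$-trees. Then
\begin{equation}
P_f(G)\ge1-\sum_i\binom{q_i}{m-1}d^{-c\ell(q_i-m+1)}.\label{main}
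\end{equation}
In particular, $P_{SF}(G)\ge1-\sum_i d^{-c\ell q_i}$.

\emph{Proof.} Take $a$ from (\ref{tree}) for the $d$-ary tree. Before time $\ell\tau$, the root of a $(d,\ell)$-tree depends only on the initial phases in that tree, and it behaves as the root of the infinite tree does. The $q_i$ chosen predecessors of $i$ thus fail to be $\epsilon$-ready at $a$ independently, each with probability at most $d^{-c\ell}$. Unless at least $q_i-m+1$ of them fail, $i$ is caught at $a+\tau$. This time is the same for every $i$, so a union bound completes the proof. \hfill$\square$

The factor $\ln n$ needed to overcome the union bound can now be supplied by the depth $\ell$ in place of the degree. Typical regular graphs supply it.

\emph{Corollary.} Let $f$ be admissible and let $d$ be a sufficiently large constant, depending only on $f$, $B$, $\tau$ and $\kappa$. Choose $G$ uniformly among the simple directed graphs on $n$ nodes with all indegrees and outdegrees equal to $d$. With probability tending to $1$ as $n\to\infty$,
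$$
P_f(G)\ge1-n^{-cd/10}.
$$

\emph{Proof.} Give each node $d$ incoming and $d$ outgoing stubs and match them uniformly. For bounded degrees the result is simple with probability bounded away from zero, and it is then uniform \cite{Chen}. It is therefore enough to work with the matching.

Let $\ell=\lfloor\frac15\log_dn\rfloor$. From a node $i$, follow each incoming stub in turn and explore to depth $\ell$ behind the predecessor found. Abandon that branch on meeting a node already seen. There are $O(n^{1/5})$ steps, and each meets a seen node with conditional probability $O(n^{-4/5})$. Two such meetings occur with probability $O(n^{-6/5})$. Branches that are not abandoned are disjoint $(d,\ell)$-trees, so with high probability we can take $q_i=d-1$ for all $i$.

By regularity, a set of $h$ nodes has at least $h$ successors. Equality means that its outgoing stubs are matched to all the incoming stubs of some set of $h$ nodes. The probability that this happens for any $0<h<n$ is at most
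$$
\sum_{h=1}^{n-1}\binom nh^2\binom{dn}{dh}^{-1}\le\sum_{h=1}^{n-1}\binom nh^{2-d}\to0 .
$$
When it does not happen, the set of endpoints of walks of a given length from any node grows in size until it is the whole graph. So $G$ is strongly connected and aperiodic. The sum in (\ref{main}) is $O(n^{1-c(d-m)/5})$, which is $o(n^{-cd/10})$ for large $d$. \hfill$\square$

We turn to the directed Erd\H{o}s-R\'enyi graph $\vec G(n,p)$, in which each ordered pair of distinct nodes is an edge independently with probability $p$. It is strongly connected with probability tending to $1$ if $np-\ln n\to\infty$ \cite{Palasti}. Close to this threshold some nodes have only one predecessor.

\emph{Theorem 2.} Let $f$ be admissible. For every sequence $p=p(n)$, the probability, over the graph and the phases, that $\vec G(n,p)$ is strongly connected but does not synchronize tends to $0$. The probability of synchrony tends to $1$ if $np-\ln n\to\infty$, and to $0$ if $np-\ln n\to-\infty$.

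\emph{Proof.} Write $\lambda=np$. The indegrees are independent, so if $\lambda-\ln n\to-\infty$ then with high probability two nodes have no predecessor. These keep their initial phase difference forever, and the graph is not strongly connected. Passing to subsequences, we may now assume $\lambda\ge\ln n-\ln\ln n$. By the second moment method the graph has cycles of lengths $2$ and $3$ with high probability, and it is then aperiodic if strongly connected. It remains to show that, with high probability, all nodes that have a predecessor are caught at a common time.

If $\lambda>(10/\epsilon)\ln n$, the number of predecessors of a node that are $\epsilon$-ready at time $0$ is binomial with mean at least $9\ln n$. By Chernoff's inequality it is below $m$ with probability $o(1/n)$, so with high probability all nodes are caught at $\tau$.

Suppose then that $\lambda\le(10/\epsilon)\ln n$. Use the random tree in which $D$ is binomial with parameters $n-1$ and $p$, and take $d=\lfloor\lambda/2\rfloor$. Chernoff's inequality and (\ref{capture}) show that $\beta$ and $F(T,w)$ are exponentially small in $d$. Let $L=\lceil1/\sigma\rceil$ and $K=2R(L+1)+m+2$. Lemma 3 gives a time $a\le T+4NK$ with $F(a,\epsilon)\le d^{-K}$.

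Call a node \emph{steady} if, during $[a,a+(L+1)T)$, it fires once in each interval $[a+hT,a+hT+\epsilon]$, $0\le h\le L$, and at no other time. By Lemma 1 and locality, the root of the tree is unsteady with probability at most
$$
d^{2R(L+1)}(d^{-K}+\beta)\le2d^{-m-2}.
$$
A node with $m$ steady predecessors is caught at $a+LT+\tau$. So is a node that has at least one predecessor and only steady ones. For SF the second statement is a case of the first, and for other curves it is Lemma 4 below. Thus a node with $q\ge1$ predecessors can escape only if at least $\max(1,q-m+1)$ of them are unsteady.

Fix a node $i$ of the graph and condition on its $q$ predecessors. We may assume $q\le\ln^2n$, since larger values have probability $o(1/n)$. Steadiness is decided within a distance $r$ that is bounded independently of $n$. Explore the ball of radius $r$ behind each predecessor in turn, revealing for each node its phase, its indegree, and then its predecessors one at a time. Abandon a ball once it has more than $n^{1/4}$ nodes, or on meeting a node already seen, where $i$ and its predecessors count as seen.

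The incoming edges of different nodes are independent. Until it is abandoned, each exploration can therefore be coupled with a fresh copy of the random tree. Fewer than $n^{1/3}$ nodes are ever seen, so a given ball meets a seen node with probability $O(n^{1/4+1/3-1})$. By Markov's inequality it grows too large with probability at most $d^{2r}n^{-1/4}$. Conditionally on the earlier explorations, each predecessor is thus abandoned or unsteady with probability at most $\theta=3d^{-m-2}$.

For $q\le\ln^2n$ and large $n$ we have $P(D=q)\le2e^{-\lambda}\lambda^q$, and the $q$ predecessors have $2^q$ subsets. Up to $o(1/n)$, the probability that $i$ has a predecessor and escapes is therefore at most
$$
2e^{-\lambda}\sum_{q\ge1}(2\lambda)^q\theta^{\max(1,q-m+1)}=O(e^{-\lambda}\lambda^m\theta).
$$
Since $e^{-\lambda}\le(\ln n)/n$ and $\lambda^m\theta=O(\lambda^{-2})$, this is $o(1/n)$. A union bound over $i$ completes the proof. \hfill$\square$

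We now supply the two facts that were postponed for curves other than SF. The first is that $m=k+\lceil2/\tau\rceil$ pulses in $[t,t+\epsilon]$ catch an admissible oscillator. Suppose that its phase is never $0$ during $[t,t+\epsilon+\eta]$. Then it does not fire, so fewer than $k$ of the pulses find it at phase $B$ or above. The remaining pulses come before these, and each lowers the phase by more than $\tau$. There are fewer than $(1+\epsilon)/\tau<2/\tau$ of them, so the total is less than $m$.

The second is that a node with too few predecessors to be caught in one round is caught over several.

\emph{Lemma 4.} A node that has at least one predecessor, and only steady ones, is caught at $a+LT+\tau$.

\emph{Proof.} Let $t_h=a+hT+\tau$, and let $z_h\in(0,1]$ be the phase just before $t_h$. For $0\le h\le L$ the node receives at least one pulse in $[t_h,t_h+\epsilon]$ and none in $(t_h+\epsilon,t_{h+1})$. If $z_h\le\tau$ it is caught at $t_h$, because the first pulse finds a phase of at most $\tau+\epsilon<\min(B,\tau+\kappa)$.

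Being caught at $t_h$, with $h<L$, implies being caught at $t_{h+1}$. Indeed, under free drift the node would next fire in $[t_h+1,t_h+1+\epsilon+\eta]$. If this happens before $t_{h+1}$, then $z_{h+1}\le\tau$. If not, then $z_{h+1}\ge1+\tau-\epsilon-\eta>B$, and the node fires within $\epsilon+\eta$ of $t_{h+1}$.

So suppose that it is caught at none of $t_0,\dots,t_L$. Let $\Delta_h$ be the total phase change caused by the pulses in $[t_h,t_h+\epsilon]$. The phase at $t_h+\epsilon$ is $z_h+\Delta_h+\epsilon\in(0,1)$, and $z_{h+1}\equiv z_h+\Delta_h+\tau$ modulo $1$. If the right side exceeded $1$ we would have $z_{h+1}<\tau$. Hence $z_{h+1}=z_h+\Delta_h+\tau$ for all $h<L$.

If the first pulse of round $h$ finds a phase of at least $B$, then $\Delta_h\ge0$. Thus $z_{h+1}\ge z_h+\tau\ge B$, and the next round is of the same kind. If it finds a phase below $B$, it lowers the phase by at least $\tau+\kappa>\epsilon$, so all pulses of that round are inhibitory. Then $z_{h+1}\le z_h-\kappa<B-\epsilon$, and again the next round is of the same kind. In either case $|z_L-z_0|\ge L\sigma\ge1$, which is impossible. \hfill$\square$

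Finally, some assumption beyond the minimum indegree is needed to remove the logarithm. It was observed in \cite{NF11} that a cut of permanently inhibited nodes can prevent synchrony, and this observation can be made quantitative.

\emph{Proposition.} For every STII curve $f$ there is a $c'>0$ with the following property. Whenever $2\le d\le c'\ln n$, there are strongly connected aperiodic graphs $G_n$, with at most $n$ nodes and all indegrees at least $d$, such that $P_f(G_n)\to0$.

\emph{Proof.} Choose an integer $M\ge3$ such that $\delta=1/M$ satisfies $\delta<\rho_0$ and $\tau+2\delta<\min(B,\tau+\kappa)$. A block consists of $M$ complete directed graphs on $d+1$ nodes each, and one gate joined in both directions to all of these nodes. It has $\nu=M(d+1)+1$ nodes. Form $G_n$ from $\lfloor n/\nu\rfloor$ blocks by joining their gates in a directed cycle.

Suppose that in some block the gate starts with phase at most $\delta$, and for each $h\le M$ the $h$th clique starts with all its lags in $[(h-1)\delta,h\delta]$. While the gate is silent, Lemma 1 shows that this clique fires within $[(h-1)\delta,h\delta]+rT$ for each $r\ge0$, and at no other times. The gate then receives a pulse by time $\tau+\delta$, and further pulses at gaps of at most $\tau+2\delta$. Every pulse, from any source, finds it at phase at most $\tau+2\delta$ and resets it to $0$. So the gate never fires, and the first and last cliques never fire together. This event occurs independently in each block with probability $M^{-\nu}$. Hence $P_f(G_n)\le\exp(-\lfloor n/\nu\rfloor M^{-\nu})$, which tends to $0$ for $c'=1/(2M\ln M)$. \hfill$\square$

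In summary, the spreading of late phases concentrates a population of admissible STII oscillators well enough for capture to be repeated. On directed graphs that are locally regular trees of large enough degree, this multiplies the exponent in the convergence bound by the depth of the trees. A large constant degree then suffices on random regular directed graphs, although worst case graphs need logarithmic degree, and directed Erd\H{o}s-R\'enyi graphs synchronize at the threshold for strong connectivity. The constants, including $d_0$, have not been optimized, and the argument uses a common PRC. It also relies on an oscillator having little influence on its own predecessors. That fails on undirected graphs, where the bounds of \cite{NF12} still apply and the sharp threshold remains open.

\end{document}
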